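# Sharp integrability conditions in funnel MPC for port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC is known to be recursively feasible for linear port-Hamiltonian systems with relative degree one, provided that the funnel radius $\psi$ is integrable and the reference excites only a bounded internal motion. We determine how far integrability can be relaxed. Consider the classical stage cost with positive input weight, a radius of bounded variation and a horizon longer than the time shift. Then the exact condition is $\psi\in L^p$ with $p=\min\{1+3\beta,2\}$, where $\beta$ is the Hölder exponent of the derivative of the reference. Under this condition every sufficiently large control bound works. For each radius that violates it, we give a mechanical example in which no control bound works. For the energy supply cost with positive weight and activation threshold, we construct an oscillating radius that lies in every $L^p$, $p>1$, and an example that fails for all horizons and control bounds.

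## I. Introduction

Port-Hamiltonian models describe physical systems through the storage, exchange and dissipation of energy, see [2]. Their zero dynamics often contain undamped modes, so a small tracking error can accumulate in the internal state.

Funnel model predictive control (MPC) keeps the tracking error below a prescribed radius $\psi(t)$ without terminal conditions. Its feasibility theory [3], [4] assumes bounded-input bounded-state internal dynamics, which rules out such accumulation. For model-free funnel control of passive systems, bounded signals are obtained in [5] under an additional strict passivity assumption.

Könitzer, Kirchhoff and Berger [1] recently proved feasibility of funnel MPC for linear port-Hamiltonian systems with relative degree one. They treat the classical stage cost and a new one based on the supplied energy, cf. [6]. They require a bounded internal response to the reference and $\psi\in L^1$, so that *every* trajectory in the funnel has a bounded internal state. To our knowledge, this is the only available result for funnel MPC with merely Lyapunov stable zero dynamics. Its proof does not use optimality of the applied control, which suggests that a weaker condition on $\psi$ might suffice.

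This note finds the exact condition for the classical cost with positive input weight. Let $\psi$ have bounded variation, let the horizon exceed the time shift, and consider the references of [1] that have a $\beta$-Hölder derivative. We show that a suitable control bound exists for all such references, all systems and all initial errors in the funnel if, and only if,
$$\int_0^\infty\psi(t)^{p(\beta)}\,\mathrm dt<\infty,\qquad p(\beta):=\min\{1+3\beta,\,2\}.$$
For the Lipschitz references of [1], where $\beta=0$, not a single non-integrable radius of bounded variation can be admitted. For smooth references the threshold moves to $L^2$. We also show that, among all radii, $L^1$ cannot be replaced by any $L^p$, $p>1$, for the energy supply cost with positive weight and activation threshold. The counterexamples defeat *every* control bound, even though the optimizer knows the bound and plans for it.

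Several ideas have precedents. The pairing of state and adjoint in Section V is familiar from turnpike theory, cf. [7]. The exponent $1+3\beta$ comes from cubic rectification of an oscillation, known in physics as harmonic mixing [8]. That receding horizon control can destabilize is classical [9]. Section VII uses the well-known rotation of a vector by many projections, see e.g. [10, Sec. 2].

## II. Reminder on port-Hamiltonian systems

The systems under consideration are
$$\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx, \tag{1}$$
with $J$ skew-symmetric, $R,Q$ symmetric positive semidefinite and $B\in\mathbb R^{n\times m}$. The energy $H=\frac12x^\top Qx$ satisfies $\dot H=u^\top y-x^\top QRQx$. We always assume relative degree one, i.e., $\Gamma:=B^\top QB>0$. The smallest eigenvalue of $\Gamma$ is denoted by $\gamma$.

By [1, Lemmas 2.4, 2.5, 2.7], after discarding states that do not influence $y$, a linear change of coordinates gives
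$$\dot y=A_1y+A_2\eta+\Gamma u,\quad \dot\eta=L\eta+Ky,\quad M:=\sup_{t\ge0}\|\mathrm e^{Lt}\|<\infty. \tag{2}$$

**Example 2.1.** If $L+L^\top\le0$, the single-input system
$$\dot y=-K^\top\eta+u,\qquad\dot\eta=L\eta+Ky$$
is port-Hamiltonian with $Q=I$ and $\Gamma=1$. We use three instances, each with force input and velocity output.

(a) The choice $L=0$, $K=1$ is the mass-spring system simulated in [1].

(b) Attaching $N\ge1$ damped vibration absorbers to the mass gives $L=\operatorname{diag}(0,L_1,\dots,L_N)$ and $K=(1,K_1^\top,\dots,K_N^\top)^\top$, where
$$L_j=\begin{bmatrix}0&-\omega_j\\ \omega_j&-r\end{bmatrix},\qquad K_j=\begin{pmatrix}\sqrt{\kappa_j}\\0\end{pmatrix},\qquad\omega_j,\kappa_j,r>0.$$
Each $L_j$ is Hurwitz. The whole system is asymptotically stable by LaSalle's principle.

(c) Two free masses joined by a spring give $\dot y=-\operatorname{Re}\eta+u$, $\dot\eta=\mathrm i\eta+y$, with $\eta\in\mathbb C\cong\mathbb R^2$.

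The absorbers can be tuned so that a forward displacement lowers the integral of the force over a given range of time spans.

**Lemma 2.2.** Let $T>\delta>0$. The parameters in Example 2.1(b) can be chosen so that $\kappa(t):=K^\top\mathrm e^{Lt}K$ satisfies
$$\int_0^\tau\kappa(t)\,\mathrm dt\le-1\qquad\text{for all }\tau\in[T-\delta,T]. \tag{3}$$
If $T>2\delta$, then $N=1$ suffices.

*Proof.* For $r=0$ the integral equals $\tau+\sum_j(\kappa_j/\omega_j)\sin\omega_j\tau$. It suffices to make the sum negative on $[T-\delta,T]$, since we may then multiply all $\kappa_j$ by a large factor and take $r>0$ small.

If $T>2\delta$, choose $\pi/(T-\delta)<\omega_1<2\pi/T$. In general, take $\omega_j=j\pi/(2T)$. From $\sum_jj^2\zeta^j=\zeta(1+\zeta)/(1-\zeta)^3$ we obtain
$$\lim_{\varrho\uparrow1}\sum_{j\ge1}j^2\varrho^j\sin j\theta=-\frac{\cos(\theta/2)}{4\sin^3(\theta/2)}<0,$$
uniformly on compact subsets of $(0,\pi)$. Fix $\varrho$ close to one and truncate the series. ∎

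## III. Problem formulation

The error $e:=y-y_{\rm ref}$ is to satisfy $\|e(t)\|<\psi(t)$ for all $t\ge0$. Let $\Psi$ be the set of positive $\psi\in W^{1,\infty}([0,\infty))$. Let $\Psi_{\rm bv}$ be the subset with $\dot\psi\in L^1$, which contains all monotone members of $\Psi$.

For $\beta\in[0,1]$, let $\mathcal Y_\beta$ be the set of $y_{\rm ref}\in W^{1,\infty}([0,\infty),\mathbb R^m)$ such that $\dot y_{\rm ref}$ is globally $\beta$-Hölder and
$$\eta_{\rm ref}(t):=\int_0^t\mathrm e^{L(t-s)}Ky_{\rm ref}(s)\,\mathrm ds$$
is bounded. The Hölder condition is void for $\beta=0$, so $\mathcal Y_0$ is the reference class of [1].

With $z:=\eta-\eta_{\rm ref}$, system (2) becomes
$$\dot e=\Gamma(u-f),\qquad\dot z=Lz+Ke, \tag{4}$$
where
$$g:=\Gamma^{-1}(\dot y_{\rm ref}-A_1y_{\rm ref}-A_2\eta_{\rm ref}),\qquad f:=g-\Gamma^{-1}(A_1e+A_2z).$$
Thus $f$ is the input that holds the error constant. For $y_{\rm ref}\in\mathcal Y_\beta$, the function $g$ is bounded and $\beta$-Hölder.

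**Remark 3.1.** If $\psi\in\Psi$, $y_{\rm ref}\in\mathcal Y_0$ and $\|e(0)\|<\psi(0)$, then a bounded input solves the tracking problem. Indeed, $e(t)=\max\{1-t,0\}\,\psi(t)e(0)/\psi(0)$ gives bounded $z$ and $u$ in (4). All failures below are therefore caused by the algorithm.

## IV. Funnel MPC and its optimality system

Fix $\lambda>0$ and $a\in[0,1)$. The classical stage cost and the energy supply cost of [1] are
$$\tilde l_\psi=\frac{\|e\|^2}{\psi^2-\|e\|^2}+\lambda\|u\|^2,\qquad l_\psi=\mathbf 1_{\{\|e\|>a\psi\}}\frac{\|e\|^2}{\psi^2-\|e\|^2}+\lambda u^\top y.$$
Both are infinite if $\|e\|\ge\psi$.

**Algorithm 4.1 (FMPC).** Choose a stage cost, a time shift $\delta>0$, a horizon $T\ge\delta$ and a control bound $\Theta>0$. For $\hat t=0,\delta,2\delta,\dots$:

1. Starting from $x(\hat t)$, minimize the integral of the stage cost over $I=[\hat t,\hat t+T]$ subject to (1) and $\|u\|_\infty\le\Theta$.
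2. Apply a minimizer on $[\hat t,\hat t+\delta)$.

A control with $\|u\|_\infty\le\Theta$ is *admissible* if it gives $\|e\|<\psi$ on $I$. For both costs, admissibility is equivalent to finite cost, and a minimizer exists whenever an admissible control does [1, Lemmas 5.1, 5.2, Rem. 4.1].

The algorithm is *feasible* if, however the minimizers are chosen, each step has an admissible control. It *fails* if, however they are chosen, some step has none. By [1, Thm. 5.4], it is feasible for some $\Theta$ if $\psi\in\Psi\cap L^1$, $y_{\rm ref}\in\mathcal Y_0$ and $\|e(0)\|<\psi(0)$.

For the $k$-th step we write
$$I_k=[k\delta,k\delta+T],\qquad\varepsilon_k=\max_{I_k}\psi,\qquad d_k=\int_{I_k}|\dot\psi|.$$
For $p\ge1$ we have $0\le\varepsilon_k^p-\psi^p\le p\|\psi\|_\infty^{p-1}d_k$ on $I_k$. Hence every $\psi\in\Psi_{\rm bv}$ satisfies
$$\sum_kd_k\le\lceil T/\delta\rceil\,\|\dot\psi\|_{L^1},\qquad\sum_k\varepsilon_k^p<\infty\iff\psi\in L^p. \tag{5}$$

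Until the end of Section VI the stage cost is $\tilde l_\psi$. In statements about a single step, $u,e,z,f$ refer to a minimizer on $I$.

Let $\operatorname{sat}$ be the projection onto the closed ball of radius $\Theta$. If $\|\bar f\|\le\Theta-1$, then
$$(\operatorname{sat}(\bar f+\xi)-\bar f)^\top\xi\ge\min\{\|\xi\|,\|\xi\|^2\}. \tag{6}$$
To see this, note that $s\mapsto\operatorname{sat}(\bar f+s\xi)^\top\xi$ is nondecreasing, and compare $s=1$ with $s=\min\{1,1/\|\xi\|\}$.

**Lemma 4.2.** Put $b:=\psi^2/(\lambda(\psi^2-\|e\|^2)^2)$, so that $b\ge1/(\lambda\psi^2)$. Then
$$u=\operatorname{sat}(\Gamma v),\qquad\dot v=be-h,\qquad v(\hat t+T)=0, \tag{7}$$
where
$$h=A_1^\top v+K^\top\tilde v,\qquad\tilde v(t)=\int_t^{\hat t+T}\mathrm e^{L^\top(s-t)}A_2^\top v(s)\,\mathrm ds.$$

*Proof.* The equations for $(v,\tilde v)$ form a linear terminal value problem, which we take as their definition. Let $\|u+\Delta u\|_\infty\le\Theta$, and let $(\Delta e,\Delta z)$ be the resulting change of the state. Then
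$$\tfrac{\mathrm d}{\mathrm dt}(v^\top\Delta e+\tilde v^\top\Delta z)=be^\top\Delta e+v^\top\Gamma\Delta u,$$
and the bracket vanishes at both ends of $I$. Since $\min_I(\psi-\|e\|)>0$, the cost is differentiable at $u$. Optimality gives
$$0\le\int_I(be^\top\Delta e+u^\top\Delta u)=\int_I(u-\Gamma v)^\top\Delta u,$$
which characterizes the projection. ∎

Let $c_0>0$, depending only on the system and $T$, be such that
$$\|h(t)\|\le c_0\bar v(t),\qquad\bar v(t):=\max_{[t,\hat t+T]}\|v\|.$$
The next lemma bounds $v$ outside a short initial layer, however close $e(\hat t)$ is to the funnel boundary.

**Lemma 4.3.** Let $\psi\le\varepsilon\le\gamma/(12c_0)$ and $\|f\|\le F-1$ on $I$, where $F\le\Theta$. Then
$$\|v\|\le2F/\gamma,\quad\|h\|\le2c_0F/\gamma\qquad\text{on }I':=[\hat t+4\varepsilon/\gamma,\hat t+T].$$

*Proof.* Put $\ell=F/\gamma$. If $\|v\|$ never equals $2\ell$, there is nothing to show. Otherwise let $t_*$ be the last such time. Let $[t_-,t_+]\ni t_*$ be the maximal subinterval of $I$ on which
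$$2\|v\|\ge\max\{\bar v,2\ell\}. \tag{8}$$
Then $\|v(t_+)\|=\ell$. On this interval $\|h\|\le2c_0\|v\|$ and $\|\Gamma v\|\ge F$. The latter gives $\|u\|\ge F$ and hence $(u-f)^\top\Gamma v\ge\gamma\|v\|$. The function $\phi=e^\top v/\|v\|$ therefore satisfies
$$\dot\phi=\frac{(u-f)^\top\Gamma v+b(\|e\|^2-\phi^2)-(e-\phi v/\|v\|)^\top h}{\|v\|}\ge\gamma-2c_0\varepsilon\ge\frac\gamma2 .$$
As $|\phi|\le\varepsilon$, we get $t_+-t_-\le4\varepsilon/\gamma$. Moreover,
$$\tfrac{\mathrm d}{\mathrm dt}\log\|v\|=b\phi/\|v\|-h^\top v/\|v\|^2,$$
and the modulus of the last term has integral at most $8c_0\varepsilon/\gamma<\log2$.

Since $\|v\|$ is halved between $t_*$ and $t_+$, $\phi$ is negative somewhere in $[t_*,t_+]$. Being increasing, it is negative on $[t_-,t_*]$. Thus $\|v\|<2\|v(t_-)\|$ on $[t_-,t_*]$, and (8) is strict at $t_-$. Maximality forces $t_-=\hat t$, so $t_*\le\hat t+4\varepsilon/\gamma$. ∎

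## V. Initial and recursive feasibility

An arbitrary error in a funnel of radius $\varepsilon$ moves the internal state by $O(\varepsilon)$ per step. For $\beta>0$, the optimal error moves it much less.

**Lemma 5.1.** Let $\beta\in[0,1/3]$ and $y_{\rm ref}\in\mathcal Y_\beta$. There are $C,\varepsilon_*>0$, depending only on the system, $\beta$, $y_{\rm ref}$, $\lambda$, $\delta$ and $T$, with the following property. If $\psi\le\varepsilon\le\varepsilon_*$, $\|f\|\le\Theta-2$ and $\|z\|\le\Theta$ on $I$, then
$$\left\|\int_{\hat t}^{\hat t+\delta}\mathrm e^{L(\hat t+\delta-t)}Ke(t)\,\mathrm dt\right\|\le C\Theta\left(\varepsilon^{1+3\beta}+\int_I|\dot\psi|\right). \tag{9}$$

*Proof.* The constant $C$ may change from line to line. The left-hand side is at most $C\varepsilon$, so we may assume $\beta>0$ and $\varepsilon\Theta\le1$. Put
$$\rho=\varepsilon^\beta+\varepsilon\Theta,\qquad\bar f(t)=f(t)-g(t)+\frac1\varepsilon\int_t^{t+\varepsilon}g(s)\,\mathrm ds.$$
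For small $\varepsilon_*$ we have $\|f-\bar f\|\le C\varepsilon^\beta\le1/2$. By (4), $\|\dot e\|+\|\dot z\|\le C\Theta$, so $\|\dot{\bar f}\|\le C\rho/\varepsilon$. Lemma 4.3 gives $\|v\|+\|h\|\le C\Theta$ on $I'$.

*Step 1: a local estimate.* Define
$$\xi=\Gamma v-\bar f,\qquad P=e^\top\Gamma^{-1}\xi,\qquad E=\min\{\|\xi\|,\|\xi\|^2\}+b\|e\|^2.$$
By (4) and (7),
$$\dot P=(u-f)^\top\xi+b\|e\|^2-e^\top(h+\Gamma^{-1}\dot{\bar f}). \tag{10}$$
We use (6), $b\ge1/(\lambda\varepsilon^2)$, $\|e\|<\varepsilon$ and Young's inequality, treating $\|\xi\|\le1$ and $\|\xi\|>1$ separately. This gives
$$\dot P\ge\tfrac12E-C\rho^2,\qquad|P|\le C\varepsilon\min\{E,\Theta\}\qquad\text{on }I'.$$
For $s\in I'$, multiply the first inequality by $\mathrm e^{-c|t-s|/\varepsilon}$ and integrate by parts over $I'$. For a small constant $c>0$, the second inequality lets us absorb the term containing the derivative of the weight. It also bounds the boundary terms. We obtain
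$$\int_{I'}\mathrm e^{-c|t-s|/\varepsilon}E(t)\,\mathrm dt\le C\varepsilon S(s),\qquad S(s):=\rho^2+\Theta\,\mathrm e^{-c\operatorname{dist}(s,\partial I')/\varepsilon}.$$

*Step 2: a cubic estimate.* Take a subinterval of $I'$ of length $\varepsilon$ containing $s$. The mean of $E$ over it is at most $CS(s)$. Since $\|u-\bar f\|\le\|\xi\|$, we have
$$\|e\|\le C\varepsilon\sqrt E,\qquad\|\dot e\|\le C(\sqrt E+E+\rho).$$
Together with $\|e\|<\varepsilon$, this yields $\|e\|\le C\varepsilon\min\{1,\sqrt{S(s)}\}$ on the subinterval.

Cover $I'$ by such subintervals with multiplicity at most two. On each of them $S$ varies by a bounded factor, so
$$\int_{I'}\|e\|E\le C\varepsilon\int_{I'}\min\{S,S^{3/2}\}\le C\varepsilon(\rho^3+\varepsilon\Theta)\le C\Theta\varepsilon^{1+3\beta}. \tag{11}$$
For the middle inequality, use $S^{3/2}$ where $S\le2\rho^2$ and $S\le2(S-\rho^2)$ elsewhere.

*Step 3: cancellation of the linear part.* The definition of $b$ gives $0\le\lambda\psi^2b-1\le2\lambda b\|e\|^2$. By (7),
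$$\|e-\lambda\psi^2(\dot v+h)\|\le2\lambda\|e\|E.$$
In (9), the interval $I\setminus I'$ contributes at most $C\varepsilon^2$. On the rest we replace $e$ by $\lambda\psi^2(\dot v+h)$, with an error controlled by (11). Integrating the term with $\dot v$ by parts bounds the resulting integral by $C\Theta(\varepsilon^2+\varepsilon\int_I|\dot\psi|)$. ∎

The bound (9) is linear in $\Theta$, which allows us to close the induction over the steps.

**Theorem 5.2.** Consider (1) with relative degree one. Let $\lambda>0$, $T\ge\delta>0$, $\beta\in[0,1]$, $y_{\rm ref}\in\mathcal Y_\beta$, $\psi\in\Psi_{\rm bv}\cap L^{p(\beta)}$ and $\|e(0)\|<\psi(0)$. Then there is $\Theta_0$ such that, for every $\Theta\ge\Theta_0$, Algorithm 4.1 with cost $\tilde l_\psi$ is feasible and $\eta$ is bounded.

*Proof.* Since $\mathcal Y_\beta\subseteq\mathcal Y_{1/3}$ for $\beta\ge1/3$, assume $\beta\le1/3$. Choose $C_1\ge1$ with $\|f\|\le C_1(1+\|z\|)$ inside the funnel. By (5), there is $k_0$ such that $\varepsilon_k\le\varepsilon_*$ for $k\ge k_0$ and
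$$MC\sum_{k\ge k_0}(\varepsilon_k^{1+3\beta}+d_k)\le\frac1{2C_1},$$
with $C$ from (9). Put
$$Z=M\big(\|z(0)\|+(k_0\delta+T)\|K\|\|\psi\|_\infty\big),\qquad\Theta_0=2C_1(1+Z)+4+2\|\dot\psi\|_\infty/\gamma.$$
Suppose that steps $0,\dots,k-1$ have been carried out, and that (9) holds for those with index at least $k_0$. By variation of constants, every continuation on $I_k$ inside the funnel satisfies
$$\|z\|\le Z+\frac\Theta{2C_1}\le\Theta,\qquad\|f\|\le\Theta-2-\|\dot\psi\|_\infty/\gamma.$$
As in [1], take $e(t)=\psi(t)e(k\delta)/\psi(k\delta)$. The associated control $u=f+\Gamma^{-1}\dot e$ is admissible, so a minimizer exists. If $k\ge k_0$, it satisfies the assumptions of Lemma 5.1 and hence (9). This completes the induction. ∎

**Remark 5.3.** Unlike the bound in [1], $\Theta_0$ depends on $\lambda$, $\delta$ and $T$.

## VI. Loss of feasibility

We now show that neither $1+3\beta$ nor $2$ can be increased. In both examples the internal state drifts until holding it takes almost all of the available input. A pulse in the reference then demands more than is left.

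The drift is detected by a comparison principle that remains valid when the input saturates. For the systems of Example 2.1, (7) reads $\dot v=G(t,e)-h$, where
$$G(t,e)=\frac{G_0(e/\psi(t))}{\psi(t)},\qquad G_0(w)=\frac w{\lambda(1-w^2)^2},\qquad\partial_eG\ge\frac1{\lambda\psi^2}.$$

**Lemma 6.1.** Consider a system from Example 2.1 with a smooth reference. Let $\psi\le\varepsilon$ on $[t_0,t_1]\subseteq I$, and let $\Lambda\ge0$. Suppose that $\bar e$ and $\bar u:=\dot{\bar e}+f$ are $C^1$ on $[t_0,t_1]$ and satisfy
$$|\bar e|<\psi,\qquad|\bar u|\le\Theta-1,\qquad\dot{\bar u}\ge G(t,\bar e)-h-\Lambda.$$
Then, with $C_\lambda=4\max\{2,\sqrt\lambda\}$,
$$\int_{t_0}^{t_1}(e-\bar e)\ge-\varepsilon^2\big(C_\lambda+\lambda\Lambda(t_1-t_0)\big).$$

*Proof.* Let $c=4/C_\lambda$ and
$$\chi(t)=\lambda\varepsilon^2\Lambda+2\varepsilon\big(\mathrm e^{-c(t-t_0)/\varepsilon}+\mathrm e^{-c(t_1-t)/\varepsilon}\big).$$
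Then $|\dot\chi|<1$ and $\ddot\chi\le\chi/(\lambda\varepsilon^2)-\Lambda$. It suffices to show $D:=e-\bar e+\chi\ge0$.

This holds at both endpoints. At a negative interior minimum, $0=\dot D=u-\bar u+\dot\chi$, so $|u|<\Theta$. Hence $u=v$ near this point, and $D$ is $C^2$ there. Since $e-\bar e<-\chi$ at the minimum,
$$0\le\ddot D\le G(t,e)-G(t,\bar e)+\Lambda+\ddot\chi<0,$$
a contradiction. ∎

**Lemma 6.2.** Let $q_*+2\le q^*$, and let $r_k,s_k\ge0$ for $0\le k<N$, with $\sum s_k\le1$. Suppose that $q_0\ge q_*+1$, that $q_{k+1}\ge q_k-1$ for all $k$, and that
$$q_{k+1}\ge q_k+r_k-s_k\quad\text{whenever }q_k\in[q_*,q^*].$$
Then $q_N\ge\min\{q_0+\sum r_k,\ q^*-1\}-1$.

*Proof.* We show $q_k\ge\min\{q_0+\sum_{i<k}r_i,\ q^*-1\}-\sum_{i<k}s_i$ by induction. This bound implies $q_k\ge q_*$. If $q_k\le q^*$, apply the displayed assumption. Otherwise $q_{k+1}>q^*-1$. ∎

The first example uses a reference that oscillates with period $\psi$. The barrier rectifies this oscillation into an error with nonzero mean.

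**Theorem 6.3.** Let $\lambda>0$, $\beta\in[0,1/3)$ and $\psi\in\Psi_{\rm bv}\setminus L^{1+3\beta}$ with $\psi(t)\to0$. For the mass-spring system of Example 2.1(a) there is a smooth $y_{\rm ref}\in\mathcal Y_\beta$ such that Algorithm 4.1 with cost $\tilde l_\psi$ fails for every initial state, all $T\ge\delta>0$ and all $\Theta>0$.

*Proof.* Here $g=\dot y_{\rm ref}+\eta_{\rm ref}$, $f=g+z$ and $\dot z=e$.

*Step 1: the reference.* There is $\Phi\in C_c^\infty(0,1)$ with $\int(\Phi''')^3<0$. Otherwise this cubic form would vanish identically. Its derivative would then show that $(\Phi''')^2$ is a polynomial for every $\Phi\in C_c^\infty(0,1)$, which is false.

Let $U_n=[n,n+1]$ and $\psi_n=\min_{U_n}\psi$. Call $n$ *regular* if $\psi\le\min\{1,2\psi_n\}$ on $U_n$. For large irregular $n$ we have $\max_{U_n}\psi\le2\int_{U_n}|\dot\psi|$, which is summable. So the sum of $\psi_n^{1+3\beta}$ over regular $n$ diverges. Choose $n_1<n_2<\dots$ such that the regular $n\in(n_j,n_{j+1})$ contribute at least $j$ to it.

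On $U_{n_j}$ we place the *pulse* $y_{\rm ref}(t)=\varphi'(t-n_j)$. Here $\varphi\in C_c^\infty(0,1)$ equals $7$ on one subinterval and $-7$ on another. On the remaining irregular intervals put $y_{\rm ref}=0$.

On the remaining regular intervals write $\varepsilon=\psi_n$, $\rho=\rho_0\varepsilon^\beta$ and $\tau=(t-n)/\varepsilon$, with a small constant $\rho_0>0$. Fix $\varphi_0\in C_c^\infty(0,1)$ with integral one, and define
$$\Phi_n(\tau)=\sum_{i=0}^{\lfloor1/\varepsilon\rfloor-1}\Phi(\tau-i),\qquad\bar e=\varepsilon\,G_0^{-1}\big(\rho\Phi_n'''(\tau)\big),\qquad m_n=\int_{U_n}\bar e,$$
$$y_{\rm ref}=\varepsilon\rho\,\Phi_n'(\tau)-\bar e+m_n\varphi_0(t-n).$$
We have $G_0^{-1}(s)=\lambda s-2\lambda^3s^3+O(s^5)$ and $\int\Phi'''=0$. For small $\rho_0$ there is thus $c>0$, independent of $n$, with
$$m_n\ge c\,\psi_n^{1+3\beta}. \tag{12}$$

The reference vanishes near each integer and has integral zero over each $U_n$. Hence $\eta_{\rm ref}(n)=0$ for all $n$. On the intervals just considered,
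$$|\bar e|+|y_{\rm ref}|+|\eta_{\rm ref}|\le C\rho\varepsilon,\qquad|\dot{\bar e}|+|\dot y_{\rm ref}|\le C\rho,\qquad|\ddot y_{\rm ref}|\le C\rho/\varepsilon.$$
Since $\min\{\rho,\rho|t-s|/\varepsilon\}\le\rho_0|t-s|^\beta$, we have $y_{\rm ref}\in\mathcal Y_\beta$. We fix $\rho_0$ so small that also $|\bar e|\le\varepsilon/2$ and $|g|+|\dot{\bar e}|\le1$ on these intervals.

*Step 2: the pulses.* Suppose that, for some initial state and some $\delta,T,\Theta$, the algorithm runs forever. From now on $C$ may depend on these data. For large $j$,
$$|z(n_j)|<\Theta-5. \tag{13}$$
Otherwise $|f|\ge\Theta+1$, with constant sign, on one of the two subintervals where $g=\pm7$. There $e$ would be monotone with $|\dot e|\ge1$, contradicting $\psi\to0$.

*Step 3: the drift.* Let $n$ be large and regular, let $[n-T,n+1+T]$ meet no pulse interval, and let $|z(n)|\le\Theta-3$. Put $D_n=\int_{n-T}^{n+1+T}|\dot\psi|$. These numbers are summable.

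Consider a step $k$ whose control is applied on a part of $U_n$. There are at most $2+1/\delta$ such steps. On $I_k$ we have $|z|\le\Theta-2$ and $|f|\le\Theta-1$. By Lemma 4.3, $|h|\le C$ outside an initial layer of length $4\varepsilon_k\le4(\varepsilon+D_n)$.

On $U_n$, the function
$$\bar u=\dot{\bar e}+f=\rho\,\Phi_n''(\tau)+m_n\varphi_0'(t-n)+\eta_{\rm ref}+z$$
satisfies $|\bar u|\le\Theta-1$ and $|\dot{\bar u}-G_0(\bar e/\varepsilon)/\varepsilon|\le C$. Since $\varepsilon\le\psi\le\varepsilon+D_n$ and $|\bar e|\le\varepsilon/2$, we also have
$$|G(t,\bar e)-G_0(\bar e/\varepsilon)/\varepsilon|\le CD_n/\varepsilon^2.$$
Outside the initial layers, apply Lemma 6.1 with the bound $\psi\le2\varepsilon$ and with $\Lambda=C(1+D_n/\varepsilon^2)$. Inside them, use $|e-\bar e|\le3\varepsilon$. By (12) and $\beta<1/3$,
$$z(n+1)-z(n)\ge m_n-C(\psi_n^2+D_n)\ge\tfrac c2\psi_n^{1+3\beta}-CD_n.$$

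*Step 4: conclusion.* Apply Lemma 6.2 to $z(n_j),\dots,z(n_{j+1})$ with $q^*=-q_*=\Theta-3$. For regular $n$ away from the pulses, as in Step 3, take $r_n=\frac c2\psi_n^{1+3\beta}$ and $s_n=CD_n$. For all other $n$ take $r_n=0$ and $s_n=\max_{U_n}\psi$.

As $j\to\infty$, the sum of the $r_n$ tends to infinity and the sum of the $s_n$ to zero. Hence $z(n_{j+1})\ge\Theta-5$ for large $j$, contradicting (13). ∎

In the second example the drift occurs while the reference is zero. The optimizer stretches the spring further because, by (3), this pays off later in the horizon. That part of the plan is never applied.

**Theorem 6.4.** Let $\lambda>0$, $T>\delta>0$ and $\psi\in\Psi_{\rm bv}\setminus L^2$. There exist

- an asymptotically stable single-input system (1) with relative degree one, of dimension four if $T>2\delta$,
- a smooth $y_{\rm ref}\in\mathcal Y_1$, all of whose derivatives are bounded,
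- an initial state with $e(0)=0$,

such that Algorithm 4.1 with cost $\tilde l_\psi$ fails for every $\Theta>0$.

*Proof.* Take the system of Lemma 2.2. Replacing $(J,R,Q)$ by $(\theta J,\theta R,Q/\theta)$ preserves the state equation and divides the output by $\theta$. The algorithm for the new system with data $(\psi,y_{\rm ref}/\theta)$ coincides with that for the old one with data $(\theta\psi,y_{\rm ref})$. We may therefore assume that
$$\bar\varepsilon:=\|\psi\|_\infty+\|\dot\psi\|_{L^1}$$
is as small as needed. No constant or smallness condition below depends on $\Theta$.

Let $q$ be the first component of $z$, so that $\dot q=e$. Take $y(0)=0$ and $\eta(0)=(q_*+1,0,\dots,0)^\top$, where $q_*\ge2$ is fixed below. Since the $L_j$ are Hurwitz, the other components of $z$ are $O(\bar\varepsilon)$ along every trajectory in the funnel. As $f-g=K^\top z$, it follows that
$$|f-g-q|+|\dot f-\dot g|\le C\bar\varepsilon. \tag{14}$$

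*Step 1: the drift.* Call step $k$ *regular* if $\psi\ge\varepsilon_k/2$ on $I_k$. We claim that if step $k$ is regular, $g=0$ on $I_k$ and $\hat q:=q(k\delta)\in[q_*,\Theta-2]$, then
$$q((k+1)\delta)\ge\hat q+\varepsilon_k^2. \tag{15}$$
Write $\varepsilon=\varepsilon_k$ and $\hat t=k\delta$. By (14), $|f-\hat q|\le1$ and $|\dot f|\le1$ on $I$. Lemma 4.3 with $F=\hat q+2$ gives $|v|+|h|\le C\hat q$ on $I'$.

For $\xi=v-f$, identity (10) with $\bar f=f$ and inequality (6) give
$$\tfrac{\mathrm d}{\mathrm dt}(e\xi)\ge|\xi|-1-C\varepsilon\hat q\qquad\text{on }I'.$$
Integration yields $\int_{I'}|v-\hat q|\le2T+C\varepsilon\hat q$. For $t\in[\hat t+4\varepsilon,\hat t+\delta]$, we then obtain from (3)
$$h(t)=-\int_t^{\hat t+T}\kappa(s-t)v(s)\,\mathrm ds\ge\hat q-C-C\varepsilon\hat q.$$
Put $c_1=2(C_\lambda+5)/\delta$. Choose $q_*$ large and $\bar\varepsilon$ small, so that the right-hand side is at least $1+8c_1/\lambda$ for all $\hat q\ge q_*$.

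For small $\bar\varepsilon$, the constant $\bar e=c_1\varepsilon^2$ satisfies $\bar e\le\psi/2$, and therefore $G(t,\bar e)\le8c_1/\lambda$. So Lemma 6.1 applies on $[\hat t+4\varepsilon,\hat t+\delta]$ with $\bar u=f$ and $\Lambda=0$. If $8\bar\varepsilon\le\delta$, it gives
$$\int_{\hat t}^{\hat t+\delta}e\ge c_1\varepsilon^2\delta/2-C_\lambda\varepsilon^2-4\varepsilon^2=\varepsilon^2,$$
which is (15).

*Step 2: the reference.* For $0\ne\varphi\in C_c^\infty(0,1)$, consider the pulse $y_{\rm ref}=\det(\frac{\mathrm d}{\mathrm dt}-L)\varphi$. Its internal response $\eta_{\rm ref}=\operatorname{adj}(\frac{\mathrm d}{\mathrm dt}-L)K\varphi$ is again supported in $(0,1)$. The associated $g$ results from applying a nonzero differential operator with constant coefficients to $\varphi$, so $g\ne0$. Scale $\varphi$ so that $g\ge6$ on an interval of length $\ell_0>0$, and assume $2\bar\varepsilon\le\ell_0$.

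Irregular steps satisfy $\varepsilon_k\le2d_k$. By (5), the sum of $\varepsilon_k^2$ over regular steps thus diverges. Let $y_{\rm ref}$ consist of disjoint copies of the pulse, starting at times $0=k_1\delta<k_2\delta<\dots$. Choose these times so that the regular steps between $k_j$ and $k_{j+1}$ whose horizons meet no pulse have $\sum\varepsilon_k^2\ge2$.

*Step 3: conclusion.* Suppose that the algorithm runs forever. Then $q(k_j\delta)<\Theta-4$ for all $j$. Otherwise (14) would give $f\ge\Theta+1$, hence $\dot e\le-1$, on an interval of length $\ell_0$. In particular, $q^*:=\Theta-2\ge q_*+2$.

Apply Lemma 6.2 between consecutive pulses. For regular steps whose horizons meet no pulse, take $r_k=\varepsilon_k^2$ and $s_k=0$. For the others take $r_k=0$ and $s_k=\delta\varepsilon_k$, so that $\sum s_k\le C\bar\varepsilon\le1$. Inductively,
$$q(k_{j+1}\delta)\ge\min\{q(k_j\delta)+1,\ \Theta-4\}.$$
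This is incompatible with $q(k_j\delta)<\Theta-4$ for all $j$. ∎

Together, the three theorems give the exact condition.

**Theorem 6.5.** Let $\lambda>0$, $T>\delta>0$, $\beta\in[0,1]$ and $\psi\in\Psi_{\rm bv}$. The following are equivalent.

(i) For every system (1) with relative degree one, every $y_{\rm ref}\in\mathcal Y_\beta$ and every initial state with $\|e(0)\|<\psi(0)$, Algorithm 4.1 with cost $\tilde l_\psi$ is feasible for some $\Theta>0$.

(ii) $\psi\in L^{p(\beta)}$, where $p(\beta)=\min\{1+3\beta,2\}$.

*Proof.* Theorem 5.2 shows that (ii) implies (i). If $\psi\notin L^2$, Theorem 6.4 disproves (i). If $\psi\in L^2\setminus L^{p(\beta)}$, then $\beta<1/3$ and $\psi(t)\to0$, so Theorem 6.3 disproves (i). ∎

**Example 6.6.** For $\psi(t)=(1+t)^{-\nu}$ with $\nu\ge0$, the result of [1] covers $\nu>1$. Statement (i) holds exactly for $\nu>\max\{1/(1+3\beta),\,1/2\}$. In particular, it is false for a constant radius, even with smooth references.

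## VII. The energy supply stage cost

We turn to $l_\psi$ with $a\in(0,1)$ and to the lossless system of Example 2.1(c). Put $\omega=\mathrm e^{-\mathrm it}\eta$. On intervals where $y_{\rm ref}=0$,
$$\dot\omega=\mathrm e^{-\mathrm it}e,\qquad f=\operatorname{Re}(\mathrm e^{\mathrm it}\omega),\qquad H=\tfrac12(|\omega|^2+e^2).$$
In the next two lemmas $j\in\mathbb N$ is fixed, and all estimates are uniform over
$$1/j\le\delta\le T\le j,\qquad\Theta\le j. \tag{16}$$

**Lemma 7.1.** Let $\chi$ be smooth, positive and $2\pi$-periodic. There is $C$ such that the following holds for all small $\varepsilon$. If $y_{\rm ref}=0$ and $\psi=\varepsilon\chi$ on $I$, and $|\omega(\hat t)|\le\Theta-2$, then every minimizer satisfies
$$\int_I|\sigma|\,|e+a\psi\operatorname{sgn}\sigma|\le C\varepsilon^2,\qquad\sigma(t):=\operatorname{Re}(\mathrm e^{\mathrm it}\omega(\hat t)).$$

*Proof.* Write $w=e/\psi$ and $c=1/\max\chi$. We have $u=f+\psi\dot w+\dot\psi w$. So every path with the given initial value, $|w|<1$ and $|\dot w|\le c/\varepsilon$ comes from an admissible control. The same holds for such continuations of an initial piece of a minimizer. By the energy balance, every admissible control satisfies
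$$\int_Iuy=\int_I\sigma e+O(\varepsilon^2)=O(\varepsilon).$$

For a minimizer, let $V(t)$ be the integral of the barrier term over $[t,\hat t+T]$. Let $t_0$ be the first time with $|w|\le a$, or $\hat t+T$ if there is none. For $t<t_0$ we have $-\dot V=w^2/(1-w^2)\ge a^2$. Compare with the path that follows $w$ until $t$ and then moves to zero at speed $c/\varepsilon$. This gives
$$V(t)\le\frac\varepsilon c\int_0^{|w(t)|}\frac{s^2}{1-s^2}\,\mathrm ds+C\varepsilon\le C\varepsilon\sqrt{-\dot V(t)},$$
where we used $\int_0^1s(1-s^2)^{-1/2}\,\mathrm ds=1$. Hence $\frac{\mathrm d}{\mathrm dt}(1/V)\ge(C\varepsilon)^{-2}$ before $t_0$. If $t_0>\hat t+\varepsilon$, it follows that $V(\hat t+\varepsilon)\le C\varepsilon$. Since $-\dot V\ge a^2$, we get $t_0\le\hat t+C\varepsilon$ in either case.

Next compare with a path that follows $w$ until $t_0$, then stays in $[-a,a]$, and equals $-a\operatorname{sgn}\sigma$ outside a set of measure $C\varepsilon$. Such a path exists because $\sigma$ changes sign a bounded number of times. Optimality gives
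$$V(t_0)+\lambda\int_I(\sigma e+a\psi|\sigma|)\le C\varepsilon^2.$$
The integrand is $O(\varepsilon)$, so $V(t_0)\le C\varepsilon$. Thus $\{|w|>a\}$ has measure at most $C\varepsilon$. Outside this set the integrand is nonnegative. Its modulus therefore has integral at most $C\varepsilon^2$, which is the claim. ∎

A funnel that opens only near one phase of the oscillation makes the algorithm remove only one component of $\omega$.

**Lemma 7.2.** Let $\nu\in(0,1)$, and let $\Pi$ be the orthogonal projection onto a line through $0\in\mathbb C$. Put $A=2j/a$. There is $\chi$ as in Lemma 7.1 such that the following holds for all small $\varepsilon$. Suppose that the algorithm runs through an interval $[t_0,t_1]$ of length $A/\varepsilon$ on which $y_{\rm ref}=0$ and $\psi=\varepsilon\chi$, and that $|\omega(t_0)|\le\Theta-3$. Then $|\omega(t_1)-\Pi\omega(t_0)|\le\nu$.

*Proof.* Write $\mathrm e^{\mathrm i\theta}\omega=X+\mathrm iY$, with $\theta$ chosen so that the line is $\{X=0\}$. Then
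$$\dot X=e\cos(t-\theta),\qquad\dot Y=-e\sin(t-\theta).$$
Put $\nu_1=\nu/(25A)$ and $\Omega=\{t:\operatorname{dist}(t-\theta,2\pi\mathbb Z)\le\nu_1\}$. Choose $\chi$ with mean one such that $\chi\mathbf 1_{\Omega^c}$ has mean at most $\nu_1$. Let $\tilde\psi=(\nu_1+2\cdot\mathbf 1_{\Omega^c})\psi$. As $\varepsilon\to0$,
$$\int_{t_0}^{t_1}\psi=A+o(1),\qquad\int_{t_0}^{t_1}\tilde\psi\le3A\nu_1+o(1)\le\nu/8.$$
Since $|\dot Y|\le\tilde\psi$, $Y$ changes by at most $\nu/8$.

Consider a step with $I\subseteq[t_0,t_1]$, $|\omega(\hat t)|\le\Theta-2$ and $|X(\hat t)|\ge\nu/4$. On $\Omega$, $\sigma$ has the sign of $X(\hat t)$ and $|\sigma|\ge\nu/8$. Lemma 7.1 gives
$$|X(\hat t+\delta)|\le|X(\hat t)|-\int_{\hat t}^{\hat t+\delta}(a\psi-\tilde\psi)+C\varepsilon^2.$$
There are $O(1/\varepsilon)$ steps, and each changes $X$ by $O(\varepsilon)$ within $[t_0,t_1]$. Only a bounded number of them have horizons that leave this interval. Induction over the steps now gives
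$$|X(t)|\le\max\Big\{|X(t_0)|-a\int_{t_0}^t\psi,\ \frac\nu4\Big\}+\frac\nu4.$$
This bound also preserves $|\omega|\le|\omega(t_0)|+\nu\le\Theta-2$, as the induction requires. Since $aA=2j$ and $|X(t_0)|\le j$, we conclude that $|X(t_1)|\le\nu/2$. ∎

Each projection removes energy. But the reference can shift the point of minimal energy between projections, and the combined effect is a drift.

**Theorem 7.3.** Let $\lambda>0$ and $a\in(0,1)$, and consider Example 2.1(c). There are $\psi\in\Psi\cap\bigcap_{p>1}L^p$ and a smooth $y_{\rm ref}\in\mathcal Y_1$ such that Algorithm 4.1 with cost $l_\psi$ fails for every initial state, all $T\ge\delta>0$ and all $\Theta>0$.

*Proof.* Put $\zeta=\mathrm e^{-\mathrm it}z$ and $\zeta_0=-\mathrm e^{-\mathrm it}\eta_{\rm ref}$. Then
$$\omega=\zeta-\zeta_0,\qquad|\dot\zeta|<\psi,\qquad\dot\zeta_0=-\mathrm e^{-\mathrm it}y_{\rm ref},\qquad f=g+\operatorname{Re}(\mathrm e^{\mathrm it}\zeta).$$

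*Step 1: the lines.* Project a real number $s$ successively onto the lines through $c\in\{0,1\}$ with angles $\pi l/N$, $l=1,\dots,N$. The result is $c-\cos^N(\pi/N)(s-c)$, which tends to $2c-s$ as $N\to\infty$. Alternating these reflections gives $0,2,-2,4,-4,\dots$.

Projecting onto both coordinate axes maps every point to $0$. For each $j$ there is thus a list of $N_j$ lines, each through $0$ or $1$, whose successive projections map all of $\mathbb C$ to one point of modulus at least $j+1$. Concatenate these lists.

*Step 2: the reference and the funnel.* For each line, passing through $c\in\{0,1\}$, the reference has four consecutive pieces.

1. A test pulse $y_{\rm ref}=\varphi''+\varphi$. Here $\varphi$ is a translate of a fixed function in $C_c^\infty(\mathbb R)$ with $\varphi'=5$ on an interval of length $2\pi$. Then $\eta_{\rm ref}=\varphi'+\mathrm i\varphi$, and $g=10$ on that interval.
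2. A pulse of length one that moves $\zeta_0$ from $0$ to $c$.
3. A *stage*, that is, an interval as in Lemma 7.2. We use the index $j$ of the current list, $\nu=1/(2N_j)$, and the line shifted by $-c$.
4. A pulse of length one that moves $\zeta_0$ back to $0$.

The pulses in 2 and 4 can be taken as combinations of translates of two fixed bump functions, with bounded coefficients. Hence $y_{\rm ref}\in\mathcal Y_1$.

The gaps between stages have a fixed length $\ell_1\ge1$. On the $n$-th stage, where $\psi=\varepsilon\chi$, choose $\varepsilon$ so small that Lemma 7.2 applies and
$$\ell_1\psi\le2^{-n},\qquad|\dot\psi|\le1,\qquad\int\psi^{1+1/n}\le2^{-n}.$$
This is possible since the integral over the stage is $O(\varepsilon^{1/n})$. Interpolate $\psi$ linearly across the gaps, and keep it constant before the first stage. Then $\psi\in\Psi\cap L^p$ for every $p>1$, and $\psi(t)\to0$. In the $n$-th gap, $\zeta$ changes by at most $2^{-n}$.

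*Step 3: conclusion.* Suppose that the algorithm runs forever. At the start of every sufficiently late test pulse, $|\zeta|<\Theta-8$. Otherwise $f\ge\Theta+1$, hence $\dot e\le-1$, on an interval whose length depends only on $\Theta$. This would contradict $\psi\to0$.

Take $j$ so large that (16) holds and the test pulses of list $j$ are sufficiently late. Each stage of this list starts with $|\omega|\le\Theta-3$. By Lemma 7.2, it projects $\zeta$ onto the prescribed line up to an error $1/(2N_j)$.

Projections are nonexpansive, so the errors from stages and gaps add up to less than one. At the next test pulse we thus have $|\zeta|\ge j\ge\Theta$, a contradiction. ∎

## VIII. Conclusion

For the classical cost with positive input weight, radii of bounded variation and $T>\delta$, the integrability assumption of [1] can be weakened to $\psi\in L^{\min\{1+3\beta,2\}}$ and no further. Rectification by the barrier is responsible for the first exponent, and the unexecuted part of the horizon for the second. For the energy supply cost with positive weight and activation threshold, the exponent one is optimal over the full class $\Psi$.

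The necessity of $\psi\in L^2$ for $T=\delta$ and $\beta\ge1/3$ is not decided here. The radius in Theorem 7.3 oscillates, and that theorem makes no assertion about monotone radii or about $a=0$.
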